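# Blind Directions: When qEI Is Consistent for Preferential Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch expected improvement (qEI) is widely used in preferential Bayesian optimization. It is known to be inconsistent for a prior supported on four functions, but it is run with Gaussian process priors. We ask whether it can fail for those. Under the logistic likelihood and any continuous Gaussian prior, we show that qEI learns the entire utility function except along at most one direction. It fails exactly when that direction is nonconstant, and the direction must then have a special shape, which we call blind. On finite domains this gives a necessary and sufficient condition on the kernel for every query size. On compact subsets of $\mathbb R^d$, we prove that qEI is consistent for every stationary kernel with a spectral density and Hölder sample paths. This includes the RBF kernel, although there the posterior variance vanishes, which has been regarded as the cause of qEI's failure.

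## 1 INTRODUCTION

In preferential Bayesian optimization (PBO), a decision-maker (DM) is repeatedly shown $q$ alternatives and reports a favorite. An acquisition function (AF) selects the alternatives using the posterior on the DM's latent utility. A common choice is qEI (Siivola et al., 2021), which measures the expected improvement of a query over the best posterior mean among alternatives already shown.

Astudillo et al. (2023) proposed the expected utility of the best option (qEUBO) in its place. Their theoretical case against qEI is an example in which its Bayesian simple regret stays bounded away from zero. They attribute the failure to an incumbent whose utility is known: qEI stops showing it, and so never learns how it compares with the rest. They argue that this situation develops whenever a good alternative has been compared many times.

The prior in that example has four atoms, whereas their experiments use a Gaussian process (GP) with an RBF kernel. The distinction matters because responses depend only on utility differences. Whether the incumbent's utility can ever become known therefore depends on how the prior ties the level of the utility to its differences. This work asks: *for which Gaussian priors is qEI consistent?*

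**Contributions** We prove the following.

- For every continuous GP prior, qEI leaves at most one direction unlearned. Failure requires a *blind direction*, a property of the kernel and domain alone.
- On a finite domain, qEI is consistent for every prior mean and initial design if and only if no blind direction attains its maximum at $q$ or more alternatives.
- qEI is consistent for every stationary kernel with a spectral density and Hölder paths, in every dimension and for every $q$.
- In the Gaussian setting where qEUBO is known to have regret $o(1/n)$, qEI has the same guarantee.

## 2 RELATED WORK

Improvement-based AFs for preference feedback appear in Brochu et al. (2010), and the version studied here is due to Siivola et al. (2021). The closest result to ours is Theorem 4 of Astudillo et al. (2023), described above. Astudillo et al. (2024) adapt the same example to hypervolume improvement. On the empirical side, Wu and Gardner (2026) find a logarithmic variant of qEI competitive with EUBO and the knowledge gradient. We know of no earlier consistency theorem for qEI with preference feedback. The regret bounds of Xu et al. (2024) and Kayal et al. (2025) concern different algorithms, built on confidence sets.

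More is known when utilities are observed exactly. Vazquez and Bect (2010) prove consistency of expected improvement under a condition that excludes the RBF kernel, and Yarotsky (2013) constructs objectives on which it fails with that kernel. Bect et al. (2019) prove consistency for almost every draw from any continuous GP. In their setting, an evaluation reveals whether the threshold was exceeded. A comparison does not, and Theorem 2 below shows that their conclusion is false for qEI in PBO.

Our proofs borrow several ideas. We use the Cameron–Martin formula, inequalities for log-concave measures (Brascamp and Lieb, 1976; Lovász and Vempala, 2007), and the determinant argument of Lai and Wei (1982). Quadratic growth of sample paths is used to localize queries by Scarlett (2018) and Iwazaki (2025). The nearly constant functions of Lemma B.1 are a form of superoscillation (Ferreira and Kempf, 2006). Theorem 4(b) adapts the entropy argument of Astudillo et al. (2023).

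## 3 PROBLEM SETTING

The alternatives form a compact metric space $\mathbb X$. The utility $f$ is a GP with continuous paths, mean $m$, kernel $k$, and reproducing kernel Hilbert space $\mathcal H$. Fix $q\ge2$ and $\lambda>0$. The response to a query $X=(x_1,\dots,x_q)$ follows the logistic likelihood
$$
\mathbf P(r(X)=i\mid f)=\frac{e^{f(x_i)/\lambda}}{\sum_j e^{f(x_j)/\lambda}},
$$
with independent noise across queries. We write $\mathbf P_n$, $\mathbf E_n$ and $\mathrm{Var}_n$ for the exact posterior after $n$ queries, and $\mu_n(x)=\mathbf E_n[f(x)]$.

The first $n_0\ge1$ queries form a fixed initial design. After that, $X_{n+1}$ is a measurably chosen maximizer of
$$
\mathrm{qEI}_n(X)=\mathbf E_n\big[\{\max_i f(x_i)-I_n\}^+\big],\qquad I_n=\max\{\mu_n(x):x\in X_1\cup\dots\cup X_n\}.
$$
Recommending a maximizer of $\mu_n$ incurs posterior expected regret
$$
R_n=\mathbf E_n[\max f]-\max\mu_n .
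$$
The Bayesian simple regret is $\mathbf E[R_n]$. We call qEI *consistent* if $\mathbf E[R_n]\to0$. Since $R_n$ converges almost surely and is dominated, this is equivalent to $R_n\to0$ almost surely.

## 4 CONSISTENCY OF qEI

### 4.1 Blind Directions

For $u\in\mathcal H$, define
$$
\|u\|_n^2=\|u\|_{\mathcal H}^2+\lambda^{-2}\sum_{t\le n}\sum_{i<j}\big(u(x_{t,i})-u(x_{t,j})\big)^2 ,
$$
where $X_t=(x_{t,1},\dots,x_{t,q})$. This measures how well the prior and the data distinguish $f$ from $f+u$. The *unlearned directions* form the random linear space
$$
\mathcal H_\infty=\{u\in\mathcal H:\sup_n\|u\|_n<\infty\}.
$$

**Definition.** A nonconstant $h\in\mathcal H$ is a *blind direction* if

1. $h\ge0$ and $\max h=1$, and
2. every $u\in\mathcal H$ that is constant on a neighborhood of $S_h=\{x:h(x)=1\}$ is a multiple of $h$.

The definition describes a trap. Comparisons inside $S_h$ say nothing about the coefficient of $h$ in $f$. If that coefficient is high, the best alternative lies in $S_h$. If it is low, the best alternative lies outside $S_h$, but may itself fall below $I_n$. In that case qEI assigns no value to finding it. Our first result says that every Gaussian failure involves such a direction.

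**Theorem 1.** *Almost surely, $\dim\mathcal H_\infty\le1$ and exactly one of the following holds.*

*(a) $\mathcal H_\infty$ contains only constants, $\mathrm{Var}_n(f(x)-f(y))\to0$ for all $x,y$, and $R_n\to0$.*

*(b) $\mathcal H_\infty$ is spanned by a blind direction $h$, the alternatives shown accumulate only on $S_h$, and $\lim R_n>0$.*

*In particular, qEI is consistent if $\mathcal H$ has no blind direction.*

Each of the following conditions rules out blind directions, directly from the definition.

- The constant function $1$ belongs to $\mathcal H$. This covers positive definite kernels on finite sets, Matérn kernels, and any kernel plus a positive constant.
- $\mathcal H$ contains no nonzero nonnegative function.
- Every nonempty open set supports two linearly independent elements of $\mathcal H$. This covers Brownian motion on $[0,1]$, even though the utility at $0$ is known.

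Under the first condition, $f$ contains an independent random constant on which no response depends. Hence $\mathrm{Var}_n f(x)\ge\|1\|_{\mathcal H}^{-2}$ for all $n$ and $x$, and the incumbent's utility never becomes known.

### 4.2 Finite Sets of Alternatives

On a finite domain, $S_h$ is a neighborhood of itself, so blindness is a finite-dimensional condition. Theorem 1 then has a converse.

**Theorem 2.** *Suppose that $q\le|\mathbb X|<\infty$, that $\mathrm{Var}(f(x)-f(y))>0$ for $x\ne y$, and that ties are broken by a fixed ordering in which queries without repeated alternatives come first. Then qEI is consistent for every prior mean and initial design if and only if there is no blind direction with $|S_h|\ge q$.*

*If such a direction exists, then for every $\varepsilon>0$ there are a prior mean and an initial design for which qEI never leaves $S_h$ with probability at least $1-\varepsilon$.*

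Theorems 1 and 2 are proved in Section A.

### 4.3 Stationary Priors

The RBF kernel on a cube satisfies none of the three conditions above. Its Hilbert space consists of analytic functions and contains no nonzero constant (Steinwart et al., 2006). A separate argument covers it.

**Theorem 3.** *Let $\mathbb X\subset\mathbb R^d$ be compact. Suppose that*
$$
k(x,y)=\int\cos\langle\omega,x-y\rangle\,s(\omega)\,d\omega
$$
*for a nonzero integrable $s\ge0$, and that $f$ is almost surely $\alpha$-Hölder for some $\alpha\in(0,1]$. Then qEI is consistent.*

For the RBF kernel on a cube, it follows that $\mathcal H_\infty=\{0\}$, and Lemma A.4 gives $\mathrm{Var}_nf(x)\to0$ for every $x$. Thus utilities do become known, and qEI converges nonetheless.

The reason is that the level of $f$ is learned too slowly to trap qEI. On a failing run, the queries would concentrate near one point. The space $\mathcal H$ contains functions of moderate norm that are extremely close to $1$, especially near that point. Adding a multiple of one lifts $f$ above $I_n$ while barely changing the likelihood. Overlooked alternatives therefore keep a value that qEI cannot ignore.

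### 4.4 Convergence Rates

**Theorem 4.** *Let $\mathbb X$ be finite and $k$ positive definite.*

*(a) Almost surely, $R_n\le Ke^{-n/K}$ for all $n$, where $K$ is a finite random variable.*

*(b) Let $q=2$, and replace the logistic likelihood by one that selects the better alternative with a fixed probability $a>1/2$. Then $\mathbf E[R_n]=o(1/n)$.*

Part (b) is the setting in which Astudillo et al. (2023) verify their assumptions for GP priors and obtain the same rate for qEUBO. Theorems 3 and 4 are proved in Section B.

## 5 EXAMPLES

**Linear utilities.** Let $\mathbb X=\{0,1\}^d$ with $2^{d-1}\ge q$, and let $f(x)=\langle\beta,x\rangle$ have independent Gaussian weights of unit variance. Then $h(x)=x_1$ is blind. The proof of Theorem 2 shows that qEI is inconsistent when $\mathbf E\beta=(T,-\frac12,\dots,-\frac12)$ and $T$ is large.

Now take $f(x)=\langle\beta,x-\frac12\mathbf 1\rangle$ with the same weights. Every element of $\mathcal H$ sums to zero over $\mathbb X$, so qEI is consistent. The two models assign the same probabilities to all responses and the same regret to all recommendations. Centering the features alone decides whether qEI converges.

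**A known status quo.** Take a positive definite kernel on more than $q$ alternatives and replace $f$ by $f-f(x_0)$. The indicator of $\mathbb X\setminus\{x_0\}$ is blind, so qEI fails for some prior mean. This is the Gaussian counterpart of the four-atom example. Adding any positive constant to the kernel restores consistency.

**A stationary failure.** Let $k(x,y)=\cos(x-y)$, $\mathbb X=\{-\pi/4,\pi/4,\pi/2\}$ and $q=2$. Then $h(x)=\sqrt2\cos x$ is blind. The spectral density in Theorem 3 therefore cannot be replaced by an arbitrary spectral measure.

## 6 CONCLUSION

Under a Gaussian prior, qEI can fail only along a single blind direction. We determined exactly when this is possible on finite domains, and showed that it does not happen for the standard stationary kernels. For any other kernel, adding a positive constant prevents failure without changing the distribution of preferences.

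Our results assume exact inference and fixed hyperparameters, and they are asymptotic. They do not contradict the finite-budget advantage reported for qEUBO. We have not obtained a rate in Theorem 3, or a converse to Theorem 1 on infinite domains.

## A PROOFS OF THEOREMS 1 AND 2

We rescale $f$ so that $\lambda=1$. The letter $C$ denotes deterministic constants. The letter $K$ denotes almost surely finite random variables that do not depend on $n$. Both may change between occurrences.

Inequalities for $\mathbf P_n$ hold for each fixed data set. We may therefore apply them to functions and events chosen in terms of the whole realized run. We use four standard facts.

**(F1)** By Doob's inequality, $\sup_n\mathbf E_n[Y]<\infty$ almost surely for integrable $Y\ge0$. If integrable $Y_j$ decrease to zero, then $\sup_n\mathbf E_n[Y_j]\to0$ almost surely. With Fernique's theorem, this gives $\mathbf E_n[e^{4\|f\|_\infty}]\le K$ and $\mathbf P_n(\|f\|_\infty\le K)\ge1/2$. By martingale convergence in $C(\mathbb X)$, $\mu_n$ converges uniformly to some $\mu_\infty$. Hence $R_n\to R_\infty$ and $I_n\to I_\infty\le\max\mu_\infty$.

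**(F2)** Let $p(a)$ be the vector of response probabilities at utilities $a\in\mathbb R^q$. The Hessian of the negative log-likelihood of any response, in direction $b$, is $\sum_{i<j}p_ip_j(b_i-b_j)^2$. Its weights satisfy $q^{-2}e^{-4\|a\|_\infty}\le p_ip_j\le1$. In particular, finite-dimensional posterior marginals are log-concave.

**(F3)** A real log-concave variable $Z$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\mathbf P(|Z-\mathbf EZ|>t\sigma)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

**(F4)** Suppose $\theta$ has density proportional to $e^{-U}$ on a convex set where $\nabla^2U\succeq A\succ0$. Then $\mathrm{Var}\langle v,\theta\rangle\le v^\top A^{-1}v$ (Brascamp and Lieb, 1976). Applying this to exponential tilts shows that $\langle v,\theta\rangle$ exceeds its mean by $t>0$ with probability at most $\exp(-t^2/(2v^\top A^{-1}v))$.

For $n\ge n_0$, write $X_{n+1}=(x_1,\dots,x_q)$ and $M_n=\max_if(x_i)$. Define
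$$
g_n=\max_z\mathbf E_n\big[\{f(z)-\max(I_n,M_n)\}^+\big],\qquad
w_n^2=\max_{i,j}\mathrm{Var}_n\big(f(x_i)-f(x_j)\big).
$$
Thus $g_n$ is the most that one extra alternative could add to the qEI of the chosen query.

### A.1 Proof of Theorem 1

**Lemma A.1.** *For $u\in\mathcal H$ and any measurable set $A$ of functions,*
$$
\mathbf P_n(f\in A)\ge\mathbf P_n(f+u\in A)^2\,e^{-2\|u\|_n^2}.
$$

*Proof.* Let $\ell$ be the negative log-likelihood of the data, and let $\hat u$ be the Gaussian variable associated with $u$ in the Cameron–Martin formula. The posterior law of $f+tu$ has density $\rho_t$ with respect to $\mathbf P_n$, where
$$
\log\rho_t=t\hat u-\tfrac12t^2\|u\|_{\mathcal H}^2+\ell(f)-\ell(f-tu).
$$
Set $W=\hat u+\ell'(f)[u]$. By (F2),
$$
tW-\tfrac12t^2\|u\|_n^2\le\log\rho_t\le tW .
$$
Since $\mathbf E_n[\rho_2]=1$, we obtain $\mathbf E_n[\rho_1^2]\le\mathbf E_n[e^{2W}]\le e^{2\|u\|_n^2}$. Apply Cauchy–Schwarz to $\mathbf P_n(f+u\in A)=\mathbf E_n[\rho_1\mathbf 1_A]$. ∎

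**Lemma A.2.** *For $i\ne j$,*
$$
g_n\le\mathbf E_n[\{f(x_i)-f(x_j)\}^+].\tag{1}
$$
*Moreover, $g_n\le w_n$ and $w_n^2\le Ka_n$, where $a_n=\mathbf E_n\|\mu_{n+1}-\mu_n\|_\infty$. Almost surely, $a_n\to0$.*

*Proof.* Let $Y=\max(I_n,\max_{l\ne i}f(x_l))$. Replacing $x_i$ by $z$ cannot increase qEI, so
$$
\mathbf E_n[\{f(z)-Y\}^+]\le\mathbf E_n[\{f(x_i)-Y\}^+].\tag{2}
$$
Since $f(x_j)\le Y\le\max(I_n,M_n)$, this gives (1). Ordering the pair so that $\mu_n(x_i)\le\mu_n(x_j)$ gives $g_n\le w_n$.

Let $f'$ be an independent posterior draw, and let $p,p'$ be the response probabilities under $f,f'$. With $r$ the next response,
$$
\tfrac12\mathbf E_n\sum_i(p_i-p_i')(f(x_i)-f'(x_i))
=\sum_i\mathrm{Cov}_n(p_i,f(x_i))
=\mathbf E_n[\mu_{n+1}(x_r)-\mu_n(x_r)]\le a_n.
$$
Put $Z=f(x_i)-f(x_j)$ and define $Z'$ from $f'$ in the same way. By (F2), Cauchy–Schwarz and (F1), the left side is at least
$$
\frac1{2q^2}\mathbf E_n\big[e^{-4\|f\|_\infty-4\|f'\|_\infty}(Z-Z')^2\big]\ge\frac{(\mathbf E_n|Z-Z'|)^2}{K}.
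$$
The density bound in (F3) gives $\mathbf E_n|Z-Z'|\ge\sqrt{\mathrm{Var}_nZ}/4$. Hence $w_n^2\le Ka_n$.

Finally, $\|\mu_{n+1}-\mu_n\|_\infty$ tends to zero and is dominated by the integrable variable $2\sup_n\mathbf E_n\|f\|_\infty$. Dominated convergence for conditional expectations (Hunt's lemma) gives $a_n\to0$. ∎

**Lemma A.3.** *If $u\in\mathcal H$ and $u(z)\ge\varepsilon+\max\{0,u(x_1),\dots,u(x_q)\}$ for some $z$ and some $\varepsilon>0$, then*
$$
g_n\ge\tfrac14\exp(-K\|u\|_n^2/\varepsilon^2).
$$

*Proof.* Choose $B\ge\sup_n|I_n|$ such that $\mathbf P_n(\|f\|_\infty\le B)\ge1/2$ for all $n$. On the event $\|f\|_\infty\le B$, the value of $f+(2B+1)u/\varepsilon$ at $z$ exceeds both $I_n$ and its values on the query by at least $1$. Apply Lemma A.1. ∎

**Lemma A.4.** *Let $J$ be a finite linear combination of point evaluations that vanishes on $\mathcal H_\infty$. Then $\mathrm{Var}_nJ(f)\to0$.*

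*Proof.* The sets $\{u:\|u\|_n\le1\}$ are decreasing and weakly compact, and their intersection lies in $\mathcal H_\infty$. Therefore $\sigma_n=\sup\{J(u):\|u\|_n\le1\}$ tends to zero.

Let $F$ consist of the alternatives shown by time $n$ and those appearing in $J$. Expand $f-m$ on $F$ in an orthonormal basis of $\mathrm{span}\{k(x,\cdot):x\in F\}$. The coefficients are standard normal under the prior. Take $B$ as in Lemma A.3, and condition on the convex event $\max_F|f|\le B$, which has posterior probability at least $1/2$.

By (F2), the negative log-density on this event has Hessian at least $\|\cdot\|_n^2/K$. By (F4), the conditional variance of $J(f)$ is at most $K\sigma_n^2$. Chebyshev's inequality places $J(f)$ in an interval of length $K\sigma_n$ with posterior probability at least $1/4$. The density bound in (F3) then gives $\mathrm{Var}_nJ(f)\le K\sigma_n^2$. ∎

*Proof of Theorem 1.* Let $x$ be a subsequential limit of the alternatives shown, and let $u\in\mathcal H_\infty$. Differences of $u$ within a query tend to zero. Along the corresponding subsequence of queries, all values of $u$ on the query therefore tend to $u(x)$. Since $g_n\to0$, Lemma A.3 applied to $u$ and $-u$ forces
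$$
\min\{0,u(x)\}\le u(z)\le\max\{0,u(x)\}\qquad\text{for all }z.\tag{3}
$$
Thus evaluation at $x$ is injective on $\mathcal H_\infty$, and $\dim\mathcal H_\infty\le1$.

Suppose $\mathcal H_\infty$ contains only constants. By Lemma A.4, the variance of every utility difference tends to zero. Hence $\mathbf E_n[\max_Ff]-\max_F\mu_n\to0$ for each finite $F$. Let $F$ increase to a dense set. By (F1), $\sup_n\mathbf E_n[\max f-\max_Ff]\to0$, and so $R_n\to0$.

Otherwise, $\mathcal H_\infty$ is spanned by a nonconstant $h$ with $h(x)=1$. By (3), $0\le h\le1$, and $h=1$ at every subsequential limit of the alternatives shown. By compactness, the queries eventually lie in any given neighborhood of $S_h$. An element of $\mathcal H$ that is constant on such a neighborhood therefore belongs to $\mathcal H_\infty$. So $h$ is blind.

It remains to bound the regret in this case. Let $\hat x_n$ maximize $\mu_n$, and put $\varepsilon=(1-\min h)/2$. For some $z$ and some choice of sign, $\pm(h(z)-h(\hat x_n))\ge\varepsilon$. Lemma A.1 with the shift $\pm(2B+1)h/\varepsilon$ gives
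$$
R_n\ge\mathbf P_n\big(f(z)-f(\hat x_n)\ge1\big)\ge\tfrac14\exp\big(-K\sup_t\|h\|_t^2\big)>0.\qquad∎
$$

### A.2 Proof of Theorem 2

We first study qEI on a finite set when $1\in\mathcal H$. In this case
$$
f(x)=m(x)+\xi+\langle\theta,\phi(x)\rangle,
$$
where the coordinates of $\phi$ form an orthonormal basis of $1^\perp\subset\mathcal H$, $\theta\in\mathbb R^D$ is standard normal, and $\xi$ is an independent normal variable. No nonzero $\langle v,\phi\rangle$ is constant. Hence its maximum and minimum differ by at least $c_0|v|$, for some $c_0>0$.

**Lemma A.5.** *In this setting, suppose that $|\mathbb X|\ge2$ and $\phi$ is injective. Almost surely, for all $n\ge1$ and $t\ge K$,*
$$
\mathbf P_n(|\theta|>t)\le Ke^{-tn/K},\qquad R_n\le Ke^{-n/K}.
$$

*Proof.* Define the matrix $V_n$ by $v^\top V_nv=\|\langle v,\phi\rangle\|_n^2$, and let $\nu_n\ge1$ be its smallest eigenvalue. Case (a) of Theorem 1 holds. Since $V_n$ increases and the unit sphere is compact, it follows that $\nu_n\to\infty$. Also, the posterior mean of each utility difference converges to its realized value. These values are almost surely nonzero.

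*Step 1: tails.* Let $U_n$ be the negative log posterior density of $\theta$, with minimizer $\hat\theta_n$. As $\nabla^2U_n\succeq I$, integration by parts gives $\mathbf E_n|\theta-\hat\theta_n|^2\le D$. Hence $|\hat\theta_n|\le K$ by (F1).

By (F2), $\nabla^2U_n\succeq(\nu_n/K)I$ on the unit ball around $\hat\theta_n$. Convexity along rays yields
$$
U_n(\hat\theta_n+v)-U_n(\hat\theta_n+v/2)\ge\nu_n|v|/K\qquad(|v|\ge2).
$$
Integrating and substituting $v/2$ for $v$, we get
$$
\mathbf P_n(|\theta|>t)\le2^De^{-t\nu_n/K}\qquad(t\ge K).\tag{4}
$$

Let $s_n^2(x,y)=(\phi(x)-\phi(y))^\top V_n^{-1}(\phi(x)-\phi(y))$, and suppose the realized utilities satisfy $f(x)<f(y)$. Fix $B\ge K$. By (4), $\mathbf P_n(|\theta|\le B)\to1$. The posterior mean of $f(x)-f(y)$ conditional on this event therefore has a negative limit. Apply (F4) on the event, (4) off it, and then Cauchy–Schwarz. For all large $n$,
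$$
\mathbf E_n[\{f(x)-f(y)\}^+]\le K\exp\Big(-\frac1{K_B\,s_n^2(x,y)}\Big)+K\exp\Big(-\frac{B\nu_n}K\Big),\tag{5}
$$
where $K_B$ depends on $B$ and $K$ does not.

*Step 2: informative pairs.* We claim that, for some random $\varepsilon\in(0,1)$ and all large $n$, the query $X_{n+1}$ contains a pair with $s_n^2\ge\varepsilon/\nu_n$.

Suppose it does not, where $\varepsilon\le c_0^2/4$. Let $v$ be a unit eigenvector for $\nu_n$. By Cauchy–Schwarz, $\langle v,\phi\rangle$ varies by at most $\sqrt\varepsilon\le c_0/2$ on the query. After changing its sign if necessary and adding a bounded constant, it satisfies the hypothesis of Lemma A.3 with margin $c_0/4$. Thus $g_n\ge e^{-K_1\nu_n}$, with $K_1$ independent of $\varepsilon$.

On the other hand, (1) and (5) bound $g_n$ from above; if the query repeats an alternative, (1) gives $g_n=0$. Choosing $B$ large and then $\varepsilon$ small, we obtain $g_n\le Ke^{-2K_1\nu_n}$. The two bounds are incompatible for large $n$, which proves the claim.

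*Step 3: linear growth.* Consider $N$ consecutive large times at which $2^j\le\nu_n<2^{j+1}$. By Step 2, $\det V_n$ grows over them by a factor of at least $(1+\varepsilon2^{-j-1})^N$. Each increment of $V_n$ is bounded, so this factor is at most $(1+CN2^{-j})^D$. Hence $N\le K2^j$.

Summing over $j$ gives $\nu_n\ge n/K$. The first assertion now follows from (4). For the second, sum (5) over $x$, with $y$ the realized maximizer, and use $s_n^2\le C/\nu_n$. ∎

*Proof of Theorem 2.* Adding an alternative never lowers qEI. The tie-breaking rule therefore selects $q$ distinct alternatives. In case (b) of Theorem 1 they eventually all lie in $S_h$, so $|S_h|\ge q$. This proves the "if" direction.

Conversely, let $h$ be blind, and suppose $S=S_h$ has at least $q$ elements. Let the coordinates of $\phi$ be an orthonormal basis of $h^\perp$, and take
$$
f=m+\xi h+\langle\theta,\phi\rangle,\qquad m(x)=-\tfrac12|\phi(x)|^2-T\,\mathbf 1\{x\notin S\}.
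$$
Run qEI restricted to $S$, from an initial design in $S$. This run does not depend on $T$. Since $h$ is blind, restriction to $S$ is injective on $\mathcal H$. The variance assumption makes $\phi$ injective on $S$. Thus Lemma A.5 applies, and all random constants below are independent of $T$.

Each $y\in S$ is the unique maximizer of $f$ on $S$ when $\theta=\phi(y)$. Take $\theta$ near $\phi(y)$ and $\xi$ in a sufficiently high unit interval. This event has positive prior probability, and on it the likelihood of the first $n$ responses is at least $e^{-Kn}$. The marginal likelihood is at most one. Consequently,
$$
\mathbf E_n\Big[\big\{f(y)-\max\big(I_n,\max_{S\setminus\{y\}}f\big)\big\}^+\Big]\ge e^{-Kn}.\tag{6}
$$

For $z\notin S$ and $y\in S$, the bounds $0\le h\le1$ give
$$
f(z)\le\xi^++C|\theta|-T\le\max(I_n,f(y))+2C|\theta|+K-T.
$$
Consider a query that contains a point outside $S$. Delete all such points, and insert one point of $S$ if nothing remains. This leaves at most $q-1$ alternatives. By Lemma A.5, for $T\ge K$ it lowers qEI by at most
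$$
\mathbf E_n[\{2C|\theta|+K-T\}^+]\le Ke^{-Tn/K}.
$$
By (6), adding an unused point of $S$ then raises qEI by at least $e^{-Kn}$.

There is therefore a finite random $T_0$ such that, whenever $T>T_0$, all maximizers of the unrestricted qEI lie in $S^q$ at every step. On this event the restricted and unrestricted runs coincide. Then $h\in\mathcal H_\infty$, so $R_\infty>0$ by Theorem 1. Choose $T$ with $\mathbf P(T_0<T)\ge1-\varepsilon$. ∎

## B PROOFS OF THEOREMS 3 AND 4

### B.1 Proof of Theorem 3

We assume the hypotheses of Theorem 3 throughout this subsection. Let $L$ be the $\alpha$-Hölder norm of $f$, including its supremum norm. By Fernique's theorem, $L$ has moments of all orders.

**Lemma B.1.** *There is $C_0\ge2$ such that, for every $x_0\in\mathbb X$ and integer $l\ge2$, some $u\in\mathcal H$ satisfies*
$$
\|u\|_{\mathcal H}\le C_0^{\,l},\qquad|u(x)-1|\le(C_0|x-x_0|/l)^l\quad\text{for all }x\in\mathbb X.
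$$
*Moreover, some $\psi\in\mathcal H^d$ satisfies $|\psi(x)-\psi(y)|\ge|x-y|/2$ on $\mathbb X$.*

*Proof.* Choose a bounded set $E$ of positive volume on which $s$ is bounded away from zero. Let $V$ be a ball centered at the origin, of radius $\tau\ge1$, that contains $E$. The inequality of Brudnyi and Ganzburg (1973) states that
$$
\sup_V|P|\le\big(4d\,|V|/|E'|\big)^{l}\sup_{E'}|P|
$$
for polynomials $P$ of degree at most $l$ and sets $E'\subset V$ of positive volume. On at least half of $E$, we have $|P|\le C\|P\|_{L^2(E,s)}$. Taking this part as $E'$ gives $\sup_V|P|\le C^l\|P\|_{L^2(E,s)}$.

Hence $P\mapsto P(0)$ has norm at most $C^l$ on the polynomials of degree below $l$ in $L^2(E,s)$. Let $\zeta$ be its Riesz representer, and set
$$
G(x)=\int_Ee^{i\langle\omega,x-x_0\rangle}\zeta(\omega)s(\omega)\,d\omega .
$$
The real and imaginary parts of $G$ lie in $\mathcal H$, with norm at most $C^l$. Expand the exponential through degree $l-1$. The polynomial part integrates to $1$, and the remainder contributes at most $C^l(\tau|x-x_0|)^l/l!$. Take $u=\operatorname{Re}G$.

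By Markov's polynomial inequality, $P\mapsto\partial_jP(0)$ also has norm at most $C^l$. With its representer in place of $\zeta$, the function $\operatorname{Im}G$ equals the $j$th coordinate of $x-x_0$ plus a remainder. On the convex hull of $\mathbb X$, the gradient of this remainder is at most $C^l/(l-1)!$. Taking $l$ large gives the coordinates of $\psi$. ∎

**Lemma B.2.** *Almost surely, $f$ has a unique maximizer $x^*$, and there is $\kappa(f)>0$ such that $f(x^*)-f(x)\ge\kappa(f)|x-x^*|^2$ on $\mathbb X$.*

*Proof.* For each path, $\Phi(t)=\max(f+t\psi_j)$ is convex and Lipschitz. It therefore has a second-order expansion at almost every $t$. The laws of $f+t\psi_j$ are mutually equivalent by the Cameron–Martin theorem. By Fubini's theorem, $\Phi$ almost surely has such an expansion at zero.

Thus, for a finite random $A>0$, we have $\Phi(t)+\Phi(-t)-2\Phi(0)\le At^2$ for all $t$. Bound $\Phi(t)$ from below by evaluating at $x$, and $\Phi(-t)$ by evaluating at a maximizer $x^*$ of $f$. This gives
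$$
f(x^*)-f(x)\ge t\big(\psi_j(x)-\psi_j(x^*)\big)-At^2.
$$
Optimize over $t$, sum over $j$, and use Lemma B.1. ∎

**Lemma B.3.** *For some deterministic $p<\infty$, almost surely $\sum_nw_n^p<\infty$.*

*Proof.* Let $F_j$ be a $2^{-j}$-net of $\mathbb X$ with at most $C2^{dj}$ points, and put
$$
b_{n,j}^2=\sum_{z\in F_j}\mathbf E_n[(\mu_{n+1}(z)-\mu_n(z))^2].
$$
The Hölder norm of $\mu_n$ is at most $\mathbf E_n[L]$, so $a_n\le b_{n,j}+K_12^{-\alpha j}$ for a random $K_1\ge1$.

Orthogonality of martingale increments gives $\mathbf E\sum_nb_{n,j}^2\le C2^{dj}$. Hence, almost surely, $\sum_nb_{n,j}^2\le K2^{(d+1)j}$ for all $j$. The number of times at which $a_n>2K_12^{-\alpha j}$ is therefore at most $K2^{(d+1+2\alpha)j}$. It follows that $\sum_na_n^{p/2}<\infty$ when $p/2>2+(d+1)/\alpha$. Lemma A.2 completes the proof. ∎

Let $\delta_n$ be the largest distance from a point of $X_{n+1}$ to $x^*$, and put $b=d+5+4d/\alpha$.

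**Lemma B.4.** *Almost surely on $\{\max f>I_\infty\}$, there are finite $K$ and $n_1$ such that, for all $\Lambda\ge1$ and $n\ge n_1$,*
$$
g_n\ge e^{-\Lambda}\quad\Longrightarrow\quad\delta_n^b\le K\Lambda w_n .
$$

*Proof.* Suppose $g_n\ge e^{-\Lambda}$. Let $Z=f(x_i)-f(x_j)$, for $i\ne j$, have posterior standard deviation $\sigma$. By (1), $\sigma>0$. Using (1) in the order with nonpositive mean, and integrating the tail in (F3), we get $g_n\le\sigma e^{1-|\mathbf E_nZ|/\sigma}$. Since $\sigma\le w_n\le K$, this implies $|\mathbf E_nZ|\le K\Lambda w_n$. Summing over pairs,
$$
\mathbf E_n[M_n-\min_if(x_i)]\le K\Lambda w_n.\tag{7}
$$

Next we show that the posterior retains mass on paths resembling the realized one. For $j\ge1$, consider the paths with $L\le j$ that satisfy Lemma B.2 with $\kappa=1/j$. Partition them according to the dyadic cube of side $2^{-j}$ containing $(x^*,\max f)$. There are at most $Cj2^{(d+1)j}$ cells.

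For a cell $A$, stopping at the first time that $\mathbf P_n(A)<t$ shows that
$$
\mathbf P\big(f\in A,\ \inf_n\mathbf P_n(A)<t\big)\le t.
$$
By the Borel–Cantelli lemma, for all large $j$ the realized path lies in a cell $A_j$ with $\inf_n\mathbf P_n(A_j)\ge2^{-(d+2)j}$. Choose $j_0$ and $n_1$ so that this holds for $j\ge j_0$, and so that $\max f\ge I_n+2^{1-j_0}$ for $n\ge n_1$.

We may assume $\delta_n>0$. Let $j\ge j_0$ be the least integer with $\delta_n\ge(\sqrt d+1)2^{-j}$. Then $\delta_n\le K2^{-j}$. Put $\eta=8^{-j}$.

Every $f'\in A_j$ satisfies $\max f'\ge I_n+\eta$. Its maximizer is at distance at least $2^{-j}$ from some point of the query, so
$$
\max f'-\min_if'(x_i)\ge4^{-j}/j\ge2\eta .
$$
Hence either $f'$ varies by at least $\eta$ on the query, or $\max f'$ exceeds both $I_n$ and $\max_if'(x_i)$ by at least $\eta$.

Fix a net of mesh $(\eta/2j)^{1/\alpha}$, with at most $C2^{4dj/\alpha}$ points. In the second case, the value of $f'$ at some net point exceeds both quantities by at least $\eta/2$. Markov's inequality, (7) and the definition of $g_n$ give
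$$
2^{-(d+2)j}\le\mathbf P_n(A_j)\le8^j\big(K\Lambda w_n+C2^{4dj/\alpha}g_n\big).
$$
Since $g_n\le w_n$, we conclude that $2^{-bj}\le K\Lambda w_n$. ∎

*Proof of Theorem 3.* Suppose $\mathbf P(R_\infty>0)>0$. Since $I_\infty\le\max\mu_\infty$,
$$
\mathbf E\big[(\max f-I_\infty)\mathbf 1\{R_\infty>0\}\big]\ge\mathbf E[R_\infty]>0.
$$
The event $\{R_\infty>0,\ \max f>I_\infty\}$ therefore has positive probability. Fix a run in this event on which the preceding lemmas hold. We will show that $g_n$ stays bounded away from zero, contradicting Lemma A.2.

We have $\mathbf E_n[M_n]\le\max\mu_n+qw_n$ and $w_n\to0$. After increasing $n_1$, it follows that $\mathbf E_n[\max f-M_n]\ge R_\infty/2$ for $n\ge n_1$. Posterior second moments of $L$ are bounded. By the Paley–Zygmund inequality, the event $\max f-M_n\ge R_\infty/4$ thus has posterior probability bounded away from zero.

This remains true after intersecting with $\{L\le B\}$ for a large $B\ge\sup_n|I_n|$. Passing to a fixed finite net, we find $c\in(0,1)$ and points $z_n$ such that
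$$
\mathbf P_n\big(f(z_n)\ge M_n+2c,\ \|f\|_\infty\le B\big)\ge c\qquad(n\ge n_1).
$$

Put $T=4B+2$, and suppose $u\in\mathcal H$ satisfies $\|u-1\|_\infty\le c/(2T)$. On the event just displayed, the value of $f+Tu$ at $z_n$ exceeds both $I_n$ and its values on the query by at least $c$. Lemma A.1 gives
$$
g_n\ge c^3\exp(-2T^2\|u\|_n^2)\qquad(n\ge n_1).\tag{8}
$$

Take $u$ from Lemma B.1, with $x_0=x^*$ and a large $l$, and set $\Lambda=C_0^{3l}$. For large $l$, inequality (8) applies to $u$. We prove by induction that $g_n\ge e^{-\Lambda}$ for all $n\ge n_1$.

Assume this at all times $t$ with $n_1\le t<n$. By Lemmas B.3 and B.4,
$$
\sum_{t<n}\delta_t^{bp}\le K\Lambda^p,
$$
where $K$ absorbs the first $n_1$ terms and depends on neither $n$ nor $l$. If $2l\ge bp$, then
$$
\|u\|_n^2\le C_0^{2l}+2q^2\sum_{t<n}\Big(\frac{C_0\delta_t}{l}\Big)^{2l}
\le C_0^{2l}+K\Big(\frac Cl\Big)^{2l}C_0^{3pl}.
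$$
The last term tends to zero as $l\to\infty$. For $l$ large, independently of $n$, inequality (8) therefore yields
$$
g_n\ge c^3\exp(-4T^2C_0^{2l})\ge\exp(-C_0^{3l})=e^{-\Lambda}.
$$
This completes the induction and gives the contradiction. ∎

### B.2 Proof of Theorem 4

We may assume $|\mathbb X|\ge2$. When $k$ is positive definite, $1\in\mathcal H$ and $\phi$ is injective. Part (a) then follows from Lemma A.5.

For part (b), responses depend on $f$ only through the ordering $\pi$ of its values. As observed by Astudillo et al. (2023), every posterior is therefore a mixture of the finitely many prior laws of $f$ given $\pi$. In particular, $|I_n|\le B$ for a deterministic $B$.

The prior has full support. Thus there is $\delta>0$ such that
$$
\mathbf E[\{f(z)-\max(B,f(x))\}^+\mid\pi]\ge\delta
$$
whenever $\pi$ ranks $z$ above $x$. Put $\Delta=\max_\pi\mathbf E[\max f-\min f\mid\pi]$ and $e_n=\min_x\mathbf P_n(x\ne x^*)$. Then $R_n\le\Delta e_n$.

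Let $X_{n+1}=(x,y)$. By a union bound, some $z$ beats $x$ with posterior probability at least $e_n/|\mathbb X|$. Inequality (2) holds for any likelihood, and gives
$$
\delta e_n/|\mathbb X|\le\Delta\,\mathbf P_n(f(y)>f(x)).
$$
The same holds with $x$ and $y$ exchanged. Let $t_n\le1/2$ be the smaller of these two probabilities, so that $R_n\le Ct_n$.

Write $H_2$ for the binary entropy. The posterior mutual information between $\pi$ and the next response is
$$
H_2\big(at_n+(1-a)(1-t_n)\big)-H_2(a)\ge2t_n\big(\log2-H_2(a)\big),
$$
by concavity. The expectations of these quantities sum to at most $\log(|\mathbb X|!)$. Hence $\sum_n\mathbf E[R_n]<\infty$.

Finally, $\max\mu_n$ is a submartingale, so $\mathbf E[R_n]$ is nonincreasing. A nonincreasing summable sequence is $o(1/n)$. ∎
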